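\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\Lap}{\mathbb{L}}
\newcommand{\bL}{\boldsymbol{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Conditions for game-based distributed control of\\
linear DC microgrids without time-scale separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

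\begin{document}
\maketitle

\begin{abstract}
Fu, Cucuzzella, Cenedese, Yu and Scherpen proposed a distributed controller
for a quadratic trading game on a DC microgrid with constant impedance and
constant current loads. Their convergence theorem needs a diagonal dominance
condition and a sufficiently fast estimator of the total current. We show that,
after some constant coefficients are recomputed offline, the closed loop
converges globally and exponentially for every estimator speed and every
connected undirected communication graph. The game only has to be strongly
monotone on the set defined by Kirchhoff's laws. This amounts to an explicit
index being less than $1$, and the threshold $1$ cannot be raised for this
family of controllers. With exact penalties and a corrected interconnection,
the limit is the normalized Nash equilibrium. For the unmodified controller
under diagonal dominance, we give an explicit estimator speed that ensures
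exponential convergence. Every speed does so if none of the $n$ weighted price
sensitivities exceeds $8(1-2/n)$ times their mean, and the constant $8$ is best
possible.
\end{abstract}

\section{Introduction}
The distributed generation units (DGUs) of a direct current (DC) microgrid
often belong to owners with separate economic interests. A controller must then
stabilize the circuit and also select an operating point from which no owner
wishes to deviate. Fu et al.~\cite{Fu2022} describe this point as a normalized
Nash equilibrium (NNE) of an aggregative game, in which the price depends on
the total generated current. They connect a primal-dual algorithm to the
circuit and estimate the total current by a proportional-integral consensus
filter, of the type in \cite{Freeman2006}, with time constant $\varepsilon$.
Their main theorem states that, under diagonal dominance and with a suitable
initialization, the closed loop approaches its equilibrium set for all
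$\varepsilon$ below some $\varepsilon^*$. They leave the determination of
$\varepsilon^*$ open. The passivity-based approach is developed further in
\cite{Fu2024}; our comparisons refer to the statements in \cite{Fu2022}.

The error in the estimated aggregate is usually handled in one of three ways.
The first is to make consensus \emph{fast} relative to the decisions, by a
large gain or a small step \cite{Gadjov2019,Bianchi2021,Carnevale2022}. Linear
rates are known for strongly monotone games whose coupling constraints have
full row rank \cite{Carnevale2022,Bianchi2023}. The second is to let
\emph{adaptive} consensus gains grow online, which gives asymptotic convergence
in strongly monotone games \cite{Bianchi2021}. The third is to impose a
\emph{local monotonicity} condition on each decision together with its
estimate. This is the idea of Shakarami, De Persis and Monshizadeh
\cite{Shakarami2019}, and it is the closest to ours. They have no shared
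constraints, and they obtain the condition by rescaling the gradient of each
player. With shared constraints, such a rescaling changes the NNE. Passivity is
also used for generalized games in \cite{Li2024}. Conditions that remove a
different separation, the one between plant and optimizer, appear in
\cite{Bianchi2024}.

We keep the game fixed and use two other degrees of freedom. The leakage of the
estimator can be divided unequally among the DGUs, and the price term can be
shifted by any vector normal to the Kirchhoff constraints. Neither adds states
or messages. We improve \cite[Theorem~1]{Fu2022} as follows.
\begin{itemize}
\item These coefficients can be chosen to satisfy a local monotonicity
condition \emph{if and only if} the game is strongly monotone on the Kirchhoff
set (Proposition~\ref{prop:design}). This includes all games allowed in
\cite{Fu2022}, and also games that are not monotone on the whole space. The
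closed loop then converges exponentially from every initial state, for every
$\varepsilon>0$ and every connected undirected graph (Theorem~\ref{thm:main}).
\item The interconnection in \cite{Fu2022} generally moves the limit away from
the NNE. A local correction removes this offset for every interconnection gain,
provided that the penalties are exact.
\item For the unmodified controller under diagonal dominance, we obtain
exponential convergence with an explicit $\varepsilon^*$, and a condition under
which $\varepsilon^*=\infty$ (Theorem~\ref{thm:orig}).
\item The constants in both conditions for $\varepsilon^*=\infty$ are best
possible in the worst case over microgrids (Theorem~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:model} recalls the circuit and the game.
Section~\ref{sec:problem} turns monotonicity into local inequalities.
Section~\ref{sec:algorithm} contains the controller and the convergence proofs,
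Section~\ref{sec:examples} the examples, and Section~\ref{sec:conclusion} the
remaining questions.

\textbf{Notations}: $\col$ stacks vectors or matrices, and $\diag$ forms a
block diagonal matrix. A symbol without its index $i$ denotes the stack, or the
block diagonal matrix, over all DGUs. The identity is $\Id$ and the vector of
ones is $\one$. Norms are Euclidean or spectral, and $\|x\|_Q^2=x^\top Qx$ for
$Q\succeq0$. The convex subdifferential is $\partial$. The letter $M$ denotes
positive constants that may change from line to line. They may depend on the
model and the controller, but not on the time, the solution or the equilibrium
considered.

\section{Model description}\label{sec:model}
We use the model of \cite{Fu2022}. The DGUs $i\in\cN=\{1,\dots,n\}$, $n\ge2$,
are joined by $m$ lines with incidence matrix $B\in\mathbb R^{n\times m}$. The
generated currents $I$, voltages $V$ and line currents $I_l$ obey
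\begin{equation}\label{eq:plant}
L\dot I=-V-RI+u,\qquad C\dot V=I+BI_l-Z_L^{-1}V-I_L,\qquad
L_l\dot I_l=-R_lI_l-B^\top V.
\end{equation}
Here $u$ is the input, $I_L$ is a constant load current, and
$L,C,L_l,R,R_l,Z_L$ are positive diagonal matrices. Each line is assigned to
one of its two end nodes. With $\mathcal E_i$ the set of lines of DGU $i$, put
$x_i=\col\{I_i,V_i,\{I_{l,k}\}_{k\in\mathcal E_i}\}$ and
\[
\cR_i=\diag\{R_i,Z_{L,i}^{-1},\{R_{l,k}\}_{k\in\mathcal E_i}\},\qquad
\iota_i=\col\{0,I_{L,i},\boldsymbol 0\}.
\]
The difference $\tilde x$ of two solutions satisfies
\begin{equation}\label{eq:energy}
\dot E_g=\tilde u^\top\tilde I-\|\tilde x\|_{\cR}^2,\qquad
E_g=\tfrac12\big(\|\tilde I\|_L^2+\|\tilde V\|_C^2+\|\tilde I_l\|_{L_l}^2\big).
\end{equation}
In particular, the state matrix of \eqref{eq:plant} is Hurwitz.

The decision of DGU $i$ is $y_i=\col\{u_i,x_i\}$. The steady states of
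\eqref{eq:plant} form the \emph{Kirchhoff set}
\[
\cK=\Big\{y\ \Big|\ D_i^\top y_i=0\ \ \forall i,\quad
\sum\nolimits_i(A_iy_i-s_i)=0\Big\}.
\]
Here $D_i^\top y_i=V_i+R_iI_i-u_i$, the sum equals
$\col\{I+BI_l-Z_L^{-1}V-I_L,\ R_lI_l+B^\top V\}$, and $s_i$ carries $I_{L,i}$.
On $\cK$ the voltages are free and determine the other variables:
\begin{equation}\label{eq:param}
I_l=-R_l^{-1}B^\top V,\quad I=YV+I_L,\quad u=V+RI,\qquad
Y=Z_L^{-1}+BR_l^{-1}B^\top\succ0.
\end{equation}
Hence the $2n+m$ constraints are linearly independent. Let $\Phi$ be the linear
part of the map $V\mapsto y$ in \eqref{eq:param}, and let $\cK_0$ be its range.

Let $\Omega$ be the box defined by lower and upper bounds on all $V_i$ and
$I_{l,k}$. Subject to $y\in\cK\cap\Omega$, DGU $i$ minimizes over $y_i$ the cost
\[
f_i(y)=\frac{\alpha_{u_i}}2(u_i-u_i^r)^2+\frac12\|x_i-x_i^r\|_{A_{x_i}}^2
-\Big(l-p_r\sum\nolimits_jI_j\Big)V_i^rI_i .
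\]
The superscript $r$ marks references,
$A_{x_i}=\diag\{\alpha_{I_i},\alpha_{V_i},\{\alpha_{I_{l,k}}\}_{k\in\mathcal E_i}\}$,
and $l$, $p_r$, $V_i^r$ and all weights $\alpha$ are positive.

\begin{Assumption}(\textbf{Feasibility})\label{as:feas}
$\cK\cap\Omega\neq\emptyset$.
\end{Assumption}

\section{Problem analysis}\label{sec:problem}
Fix market weights $r_i>0$. Define the weighted price sensitivities $w_i$ and
related quantities by
\[
w_i=r_ip_rV_i^r,\qquad d_i=r_i\alpha_{I_i}+w_i,\qquad
\bar w=\frac1n\sum\nolimits_iw_i,\qquad w_{\max}=\max_iw_i .
\]
Let $e_i$ be the unit vector with $e_i^\top y_i=I_i$, and let $b_i=w_ie_i$. The
pseudo-gradient is
\[
F(y)=\col\{r_i\nabla_{y_i}f_i(y)\}_{i\in\cN}=Hy+b\,e^\top y-q,
\]
where $q$ is constant and
$H_i=\diag\{r_i\alpha_{u_i},d_i,r_i\alpha_{V_i},\{r_i\alpha_{I_{l,k}}\}_{k\in\mathcal E_i}\}$.
As in \cite{Fu2022}, we use the variational form of Rosen's equilibrium
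\cite{Rosen1965}.

\begin{Definition}(\textbf{Normalized Nash equilibrium})
A point $y^\circ\in\cK\cap\Omega$ is an NNE if
$F(y^\circ)^\top(y-y^\circ)\ge0$ for all $y\in\cK\cap\Omega$.
\end{Definition}

In our notation, \cite[Assumption~3]{Fu2022} reads
\begin{equation}\label{eq:DD}
2d_i>(n-4)w_i+n\bar w\qquad\forall i\in\cN. \tag{D}
\end{equation}
It says that $J+J^\top$ is strictly diagonally dominant, where
$J=\diag\{d_i\}+w\one^\top$. So it makes $F$ strongly monotone on the whole
space. We need this only along $\cK$.

\begin{Assumption}(\textbf{Monotonicity on the Kirchhoff set})\label{as:mon}
$\|\delta\|_H^2+(b^\top\delta)(e^\top\delta)>0$ for all nonzero
$\delta\in\cK_0$.
\end{Assumption}

This assumption is equivalent to $\varrho<1$, where
\begin{equation}\label{eq:index}
P=\Phi(\Phi^\top H\Phi)^{-1}\Phi^\top,\qquad
\varrho=\tfrac12\big(\|b\|_P\|e\|_P-b^\top Pe\big).
\end{equation}
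Indeed, put $\Psi=\Phi(\Phi^\top H\Phi)^{-1/2}$ and $\delta=\Psi\omega$. The
quadratic form becomes
$\|\omega\|^2+(\omega^\top\Psi^\top b)(\omega^\top\Psi^\top e)$, whose minimum
on the unit sphere is $1-\varrho$.

\begin{Remark}
On $\cK_0$ we have $e^\top\delta=\sum_i\delta_{V_i}/Z_{L,i}$. Since $P$
annihilates $\cK_0^\perp$ and $P\preceq H^{-1}$,
\[
\varrho^2\le\|b\|_P^2\|e\|_P^2\le
\Big(\sum\nolimits_i\frac{w_i^2}{d_i}\Big)
\Big(\sum\nolimits_i\frac1{r_i\alpha_{V_i}Z_{L,i}^2}\Big).
\]
Thus \emph{any} costs and market weights satisfy Assumption~\ref{as:mon} when
the load impedances are large enough. In contrast, $F$ does not depend on $Z_L$
and need not be monotone: take $n=2$, $w=(1,\tau)$ and $d=(2,2\tau)$ with
$\tau$ small.
\end{Remark}

Following \cite{Fu2022}, we replace $\Omega$ by a penalty
$g(y)=\sum_ig_i(y_i)$. It is the sum, over all $V_i$ and $I_{l,k}$, of a
positive slope times the distance to the admissible interval. We absorb $r_i$
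in the slopes. Under Assumptions~\ref{as:feas} and~\ref{as:mon} there is a
unique NNE $y^\circ$. Since the constraints are polyhedral, some normal vector
$\zeta^\circ$ to $\Omega$ at $y^\circ$ satisfies
$F(y^\circ)+\zeta^\circ\in\cK_0^\perp$. We call the penalties \emph{exact} if
each slope is at least the modulus of the corresponding entry of such a
$\zeta^\circ$. In that case $\zeta^\circ\in\partial g(y^\circ)$.

We now introduce the coefficients of the controller.

\begin{Definition}(\textbf{Certified coefficients})
A pair $(\beta,\kappa)$, with $\beta$ partitioned like $y$ and
$\kappa\in\mathbb R^n$, is \emph{admissible} if $\beta-b\in\cK_0^\perp$, all
$\kappa_i>0$, and $\sum_i\kappa_i=1$. It is \emph{certified} if, in addition,
there is $c>0$ such that
\begin{equation}\label{eq:cert}
\|\beta_i-ce_i\|_{H_i^{-1}}^2<4c\kappa_i\qquad\forall i\in\cN.
\end{equation}
\end{Definition}

By a Schur complement, \eqref{eq:cert} says that each of the quadratic forms
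\begin{equation}\label{eq:forms}
\mathcal Q_i(\delta_i,t)=\|\delta_i\|_{H_i}^2
+t(\beta_i-ce_i)^\top\delta_i+c\kappa_it^2
\end{equation}
is positive definite. The next result shows that nothing is lost in passing
from Assumption~\ref{as:mon} to these $n$ local conditions.

\begin{Proposition}(\textbf{Exact localization})\label{prop:design}
A certified pair exists if and only if Assumption~\ref{as:mon} holds. In that
case one is given by
\begin{equation}\label{eq:design}
c=\frac{\|b\|_P}{\|e\|_P},\qquad \beta=ce+HP(b-ce),\qquad
\kappa_i=\frac{\|\beta_i-ce_i\|_{H_i^{-1}}^2}{4c}+\frac{1-\varrho}n .
\end{equation}
\end{Proposition}
\begin{proof}
For an admissible pair and $\delta\in\cK_0$, we have
$\sum_i\mathcal Q_i(\delta_i,e^\top\delta)
=\|\delta\|_H^2+(b^\top\delta)(e^\top\delta)$. This proves necessity.

Conversely, let $\varrho<1$. The vectors $\Phi^\top b=Yw$ and
$\Phi^\top e=Y\one$ are nonzero, so $c$ is well defined and positive. From
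$\Phi^\top HP=\Phi^\top$ we get $\Phi^\top\beta=\Phi^\top b$, that is,
$\beta-b\in\cK_0^\perp$. From $PHP=P$ we get
\[
\sum\nolimits_i\|\beta_i-ce_i\|_{H_i^{-1}}^2=\|b-ce\|_P^2
=2c\big(\|b\|_P\|e\|_P-b^\top Pe\big)=4c\varrho .
\]
Hence $\sum_i\kappa_i=1$, and \eqref{eq:cert} holds because $\varrho<1$.
\end{proof}

Formula \eqref{eq:design} is evaluated once, offline, from $H$, $w$ and the
resistive network. It does not involve $I_L$, the bounds, $L$, $C$, $L_l$ or
the communication graph. Under \eqref{eq:DD} there is a simpler choice, for
which DGU $i$ needs only $w_i$, $n$ and $\bar w$.

\begin{Proposition}(\textbf{Coefficients under diagonal dominance})\label{prop:DD}
Let \eqref{eq:DD} hold and let $\beta=b$.
\begin{enumerate}
\item[(i)] If $n\ge4$, the weights
$\kappa_i=\dfrac{n\bar w+(n-4)w_i}{2n(n-2)\bar w}$ give a certified pair.
\item[(ii)] If $n\le4$ or $w_{\max}\le8(1-2/n)\bar w$, the weights
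$\kappa_i=1/n$ give a certified pair.
\end{enumerate}
\end{Proposition}
\begin{proof}
For $\beta=b$, condition \eqref{eq:cert} is $(w_i-c)^2<4c\kappa_id_i$.

(i) The weights are positive and sum to one. Take $c=n\bar w/(n-2)$. Condition
\eqref{eq:DD} says that $d_i>n(n-2)\bar w\kappa_i$, so
\[
4c\kappa_id_i>(2n\bar w\kappa_i)^2
=\Big(\frac{n\bar w+(n-4)w_i}{n-2}\Big)^2
\ge\Big(\frac{(n-2)w_i-n\bar w}{n-2}\Big)^2=(w_i-c)^2 .
\]
The second inequality uses $0<w_i\le n\bar w$.

(ii) Suppose that $w_{\max}\le8(1-2/n)\bar w$, which is automatic for $n=4$.
With $c=2\bar w$, \eqref{eq:DD} gives
\[
4cd_i-n(w_i-c)^2>2c(n-4)w_i+nc^2-n(w_i-c)^2
=w_i\big(8(n-2)\bar w-nw_i\big)\ge0 .
\]
For $n\le3$ take $c=w_{\max}/2$. Then $(w_i-c)^2\le c^2$, so it suffices to
show that $2d_i>nw_{\max}/4$. If $w_i=w_{\max}$, this follows from $d_i>w_i$.
Otherwise, \eqref{eq:DD} and $d_i>w_i$ give $2d_i>w_{\max}$ for $n=3$, and
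$2d_i>\max\{w_{\max}-w_i,2w_i\}\ge2w_{\max}/3$ for $n=2$.
\end{proof}

\section{Algorithm design and analysis}\label{sec:algorithm}
Let $\Lap$ be the Laplacian of a connected undirected communication graph,
possibly weighted, with eigenvalues $0<\sigma_2\le\dots\le\sigma_n$ besides
zero. Let $\bL=\Lap\otimes\Id_{m+n}$, and let $\Lap_i$ and $\bL_i$ be the rows
that belong to DGU $i$. From now on $x$ is the physical state, and
$y_i=\col\{u_i,\hat x_i\}$ is a controller state containing a copy $\hat x_i$
of $x_i$. Given an admissible pair, $\varepsilon>0$, an interconnection gain
$\eta\ge0$ and $\chi\in\{0,1\}$, DGU $i$ runs
\begin{subequations}\label{eq:ctrl}
\begin{align}
\varepsilon\dot\upsilon_i&=-n\kappa_i\upsilon_i-\Lap_i\upsilon-\Lap_i\nu+n\hat I_i,
\qquad\varepsilon\dot\nu_i=\Lap_i\upsilon,\label{eq:est}\\
\dot y_i&\in q_i-H_iy_i-\beta_i\upsilon_i-\partial g_i(y_i)
-A_i^\top\lambda_i-D_i\gamma_i-\eta\psi_i,\label{eq:primal}\\
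r_i^{-2}\dot\lambda_i&=A_iy_i-s_i-\bL_i\lambda-\bL_i\theta,\qquad
\dot\theta_i=\bL_i\lambda,\qquad\dot\gamma_i=D_i^\top y_i,\label{eq:dual}\\
\psi_i&=\col\big\{I_i,\ -\chi\big(\cR_i(2x_i-\hat x_i)+\iota_i\big)\big\}.
\label{eq:port}
\end{align}
\end{subequations}
The \emph{original controller}, that of \cite{Fu2022}, is the case $\beta=b$,
$\kappa_i=1/n$, $\chi=0$. Our $\eta$ and $\lambda_i$ are $\epsilon$ and
$r_i\lambda_i$ there.\footnote{The equations printed in \cite{Fu2022} omit some
constants of the pseudo-gradient, such as $r_i$ and $u_i^r$ in the equation for
$u_i$. We use the gradient of the stated costs. The printed version differs
only in $q$ and in positive diagonal entries of $H$ other than the $d_i$, so
the convergence proofs apply to it as well.}

With $z=\col\{x,y,\upsilon,\nu,\lambda,\theta,\gamma\}$, and with $g$ regarded
as a function of $z$, the closed loop \eqref{eq:plant}, \eqref{eq:ctrl} has the
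form
\begin{equation}\label{eq:loop}
\dot z=\cA z+a-\zeta,\qquad\zeta\in\partial g(z),
\end{equation}
with constant $\cA$ and $a$. This is a Lipschitz perturbation of a maximal
monotone inclusion. It therefore has a unique locally absolutely continuous
solution on $[0,\infty)$ from each initial state \cite{Brezis1973}.
Differential relations below hold almost everywhere. Let $\cZ$ be the set of
equilibria.

\begin{Definition}(\textbf{Exponential convergence})
The closed loop is \emph{exponentially convergent} if there are $M,T>0$ such
that every solution has a limit $z_\infty\in\cZ$ and satisfies
$\|z(t)-z_\infty\|\le M\exp(-t/T)\dist(z(0),\cZ)$ for all $t\ge0$.
\end{Definition}

\begin{Proposition}(\textbf{Equilibria})\label{prop:eq}
Under Assumption~\ref{as:mon}, $\cZ\ne\emptyset$. Every equilibrium has
$y=y^*$, $x=\hat x$, $\upsilon=(e^\top y^*)\one$ and $\bL\lambda=0$, where
$y^*$ is the unique solution of
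\begin{equation}\label{eq:incl}
y\in\cK,\qquad
0\in F(y)+(1-\chi)\eta\col\{0,\cR_i\hat x_i+\iota_i\}_{i\in\cN}
+\partial g(y)+\cK_0^\perp .
\end{equation}
If also Assumption~\ref{as:feas} holds, the penalties are exact and
$(1-\chi)\eta=0$, then $y^*=y^\circ$.
\end{Proposition}
\begin{proof}
At an equilibrium, $\Lap\upsilon=0$ and $\bL\lambda=0$. Summing the first
equation of \eqref{eq:est} over $i$ gives $\upsilon=(e^\top y)\one$. Summing
the first equation of \eqref{eq:dual}, and using the last one, gives $y\in\cK$.
The plant has only one steady state for the input $u$, so $x=\hat x$. For
$\delta\in\cK_0$, \eqref{eq:param} yields the Tellegen-type identity
\begin{equation}\label{eq:tellegen}
\delta_u^\top I=\delta_I^\top RI+\delta_V^\top(Z_L^{-1}V+I_L-BI_l)
=\delta_x^\top(\cR x+\iota).
\end{equation}
Thus $\delta^\top\psi=(1-\chi)\delta_x^\top(\cR x+\iota)$. When $\bL\lambda=0$,
the multiplier terms in \eqref{eq:primal} range exactly over $\cK_0^\perp$.
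Since $\beta-b\in\cK_0^\perp$, we obtain \eqref{eq:incl}.

Conversely, let $y$ solve \eqref{eq:incl}. The same argument supplies $x$,
$\upsilon$, $\gamma$ and $\lambda\in\ker\bL$ that make \eqref{eq:primal}
stationary. The remaining equations prescribe $\Lap\nu$ and $\bL\theta$. They
are solvable because their right-hand sides sum to zero over $i$.

In the coordinates $V$ on $\cK$, \eqref{eq:incl} asks for a zero of a strongly
monotone affine map plus the subdifferential of a finite convex function. There
is exactly one such zero. Under the last hypotheses, $y^\circ$ is that zero
because $\zeta^\circ\in\partial g(y^\circ)$.
\end{proof}

\begin{Remark}
The correction $\chi=1$ is needed in general. Let $\chi=0$ and $\eta>0$, and
let $y^\circ$ be interior to $\Omega$. By \eqref{eq:incl} and
\eqref{eq:tellegen}, $y^*=y^\circ$ requires $\delta_u^\top I^\circ=0$ for all
$\delta\in\cK_0$. As $\delta_u=(\Id+RY)\delta_V$ ranges over $\mathbb R^n$,
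this forces $I^\circ=0$.
\end{Remark}

Fix $z^*\in\cZ$ and let a tilde denote the deviation from $z^*$. Put
$\pi_i=\col\{\lambda_i/r_i,\gamma_i\}$ and $G_i=\col\{r_iA_i,D_i^\top\}$. The
multiplier terms in \eqref{eq:primal} then stack to $-G^\top\pi$, and
\begin{equation}\label{eq:pi}
\dot\pi=G\tilde y-\col\{r_i\bL_i(\tilde\lambda+\tilde\theta),0\}_{i\in\cN}.
\end{equation}
We use the two storage functions
\[
U=\tfrac12\big(\|\tilde y\|^2+\|\tilde\pi\|^2+\|\tilde\theta\|^2\big)+\eta E_g,
\qquad
E=\frac\varepsilon{2n}\big(\|\tilde\upsilon\|^2+\|\tilde\nu\|^2\big).
\]
By \eqref{eq:energy} and \eqref{eq:port},
$\dot E_g-\tilde y^\top\tilde\psi
=-\|\tilde x-\chi(\hat x-\hat x^*)\|_{\cR}^2\le0$.
Together with \eqref{eq:pi} and the monotonicity of $\partial g$, this gives
the first of the following relations. The second follows from \eqref{eq:est}.
\begin{align}
\dot U&\le-\|\tilde y\|_H^2
-\sum\nolimits_i\tilde\upsilon_i\beta_i^\top\tilde y_i
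-\|\tilde\lambda\|_{\bL}^2,\label{eq:U}\\
\dot E&=-\sum\nolimits_i\kappa_i\tilde\upsilon_i^2
-\tfrac1n\|\tilde\upsilon\|_{\Lap}^2
+\sum\nolimits_i\tilde\upsilon_ie_i^\top\tilde y_i.\label{eq:E}
\end{align}
The quantity $\one^\top\nu$ is constant and does not enter the dynamics. On
$\one^\top\nu=0$ the unforced estimator is Hurwitz. This follows from
\eqref{eq:E} and LaSalle's principle, since $\upsilon\equiv0$ forces
$\Lap\nu=0$.

These relations do not damp all the multipliers, and the multipliers need not
be unique when bounds are active. The next result recovers a rate nonetheless.
It combines two classical tools, Hoffman's error bound \cite{Hoffman1952} and
Datko's integral argument \cite{Datko1970}. See \cite{Ozaslan2024} for related
stability results on primal-dual flows in convex optimization.

\begin{Proposition}(\textbf{From dissipation to a rate})\label{prop:rate}
Let Assumption~\ref{as:mon} hold. Suppose that, for all solutions, all
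$z^*\in\cZ$ and all $t\ge0$,
\begin{equation}\label{eq:L2}
U(t)+\int_0^t\big(\|\tilde y\|^2+\|\tilde\lambda\|_{\bL}^2\big)
\le M\|\tilde z(0)\|^2 .
\end{equation}
Then the closed loop is exponentially convergent.
\end{Proposition}
\begin{proof}
\emph{Step 1: the damped variables.} Let
$\lambda_0=\sum_ir_i^{-2}\lambda_i/\sum_ir_i^{-2}$, and split $z=\xi+\xi'$ with
\[
\xi=\col\{\tilde x,\ \tilde y,\ \tilde\upsilon,\ 0,\
\lambda-\one\otimes\lambda_0,\ 0,\ 0\}.
\]
By Proposition~\ref{prop:eq}, $\xi$ does not depend on the choice of $z^*$.
Also $\|\lambda-\one\otimes\lambda_0\|\le M\|\tilde\lambda\|_{\bL}$. The plant,
and the estimator without its constant mode, are Hurwitz linear systems driven
by $\tilde y$. Hence \eqref{eq:L2} implies
\begin{equation}\label{eq:L2b}
\sup_{t\ge0}\|\tilde z(t)\|^2+\int_0^\infty\|\xi\|^2\le M\|\tilde z(0)\|^2 .
\end{equation}
The derivatives $\dot\nu$, $\dot\theta$, $\dot\gamma$ and
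$\dot\lambda_0=\sum_iA_i\tilde y_i/\sum_ir_i^{-2}$ are linear functions of
$\xi$. Therefore $\|\dot\xi'\|\le M\|\xi\|$.

\emph{Step 2: two static bounds.} The set $\mathcal S=\partial g(z^*)$ is a box
that depends only on $y^*$. The function $g$ is piecewise linear, so its
subgradients are bounded, and $\partial g(z)\subseteq\mathcal S$ when $y$ is
close to $y^*$. Consequently
\begin{equation}\label{eq:calm}
\dist(\zeta,\mathcal S)\le M\|y-y^*\|\qquad
\text{for all $z$ and all $\zeta\in\partial g(z)$}.
\end{equation}
Hoffman's bound states that the distance to the solution set of a consistent
finite system of linear inequalities is at most a constant times the norm of
the violations. Applied to $\cZ=\{z\mid y=y^*,\ \cA z+a\in\mathcal S\}$, it gives
\begin{equation}\label{eq:hoffman}
\dist(z,\cZ)\le M\big(\|y-y^*\|+\dist(\cA z+a,\mathcal S)\big)\qquad
\text{for all }z.
\end{equation}

\emph{Step 3: averaging.} For an integer $j\ge0$, work on $[j,j+1]$. Let $N_j$
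be the $L^2$ norm of $\xi$ there, and let $\phi(t)=6(t-j)(j+1-t)$. This weight
has integral one and vanishes at both ends. Put $\bar z=\int\phi z$. By Step 1,
\[
\Big\|\int\phi\dot z\Big\|=\Big\|\int(\phi\dot\xi'-\dot\phi\xi)\Big\|\le MN_j,
\qquad\|z(t)-\bar z\|\le\|\xi(t)\|+MN_j,\qquad\|\bar y-y^*\|\le MN_j .
\]
By \eqref{eq:loop}, $\cA\bar z+a=\int\phi\dot z+\int\phi\zeta$. The convexity
of $\mathcal S$ and \eqref{eq:calm} give
$\dist(\cA\bar z+a,\mathcal S)\le MN_j$. Now apply \eqref{eq:hoffman} to
$\bar z$. It shows that $\Delta(t)=\dist(z(t),\cZ)$ satisfies
$\Delta(t)\le\|\xi(t)\|+MN_j$ on $[j,j+1]$. We square, integrate, sum over $j$,
and use \eqref{eq:L2b} with $z^*$ nearest to $z(0)$. The result is
$\int_0^\infty\Delta^2\le M\Delta(0)^2$.

\emph{Step 4: decay.} Let $t\ge s$. Apply \eqref{eq:L2b} from time $s$, with
$z^*$ nearest to $z(s)$. It gives $\Delta(t)\le M\Delta(s)$ and
$\|z(t)-z(s)\|\le M\Delta(s)$. The first bound and Step 3 yield
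$t\Delta(t)^2\le M\Delta(0)^2$. So $\Delta$ is halved within a time that does
not depend on the solution, and it decays exponentially. The second bound then
shows that $z(t)$ converges at the same rate to a point of the closed set $\cZ$.
\end{proof}

\begin{Theorem}(\textbf{Convergence on every time scale})\label{thm:main}
Let Assumption~\ref{as:mon} hold, and let $(\beta,\kappa)$ be any certified
pair, for instance \eqref{eq:design}. Then the closed loop is exponentially
convergent for every $\varepsilon>0$, $\eta\ge0$ and $\chi\in\{0,1\}$, and for
every connected undirected communication graph. If also
Assumption~\ref{as:feas} holds, the penalties are exact and $(1-\chi)\eta=0$,
then $(u,x)$ converges to the NNE.
\end{Theorem}
\begin{proof}
Take $c$ from \eqref{eq:cert}. By \eqref{eq:U}, \eqref{eq:E} and
\eqref{eq:forms},
\[
\dot U+c\dot E\le-\sum\nolimits_i\mathcal Q_i(\tilde y_i,\tilde\upsilon_i)
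-\|\tilde\lambda\|_{\bL}^2 .
\]
Each $\mathcal Q_i$ is positive definite, so integration gives \eqref{eq:L2}.
Propositions~\ref{prop:eq} and~\ref{prop:rate} complete the proof.
\end{proof}

We turn to the original controller. Let $\mu$ be the smallest eigenvalue of the
symmetric part of $H+be^\top$. Condition \eqref{eq:DD} implies $\mu>0$, which
in turn implies Assumption~\ref{as:mon}.

\begin{Theorem}(\textbf{The original controller})\label{thm:orig}
Let $\beta=b$, $\kappa_i=1/n$, $\chi=0$ and $\eta\ge0$. The closed loop is
exponentially convergent in each of the following cases.
\begin{enumerate}
\item[(i)] Condition \eqref{eq:DD} holds, either $n\le4$ or
$w_{\max}\le8(1-2/n)\bar w$, and $\varepsilon>0$ is arbitrary.
\item[(ii)] We have $\mu>0$ and
\begin{equation}\label{eq:eps}
0<\varepsilon<\varepsilon^*=
\frac{\min\{1,\sigma_2^2\}}{n\,w_{\max}\sqrt{2+\Gamma/\mu}},\qquad
\Gamma=\max\Big\{\frac{2(\|J\|^2+\|G\|^2)}\mu,\ \sigma_n\Big\}.
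\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
Case (i) follows from Proposition~\ref{prop:DD}(ii) and Theorem~\ref{thm:main}.
For case (ii) we verify \eqref{eq:L2}. Let $S=\diag\{e_i^\top\}$, so that
$\hat I=Sy$, and let $W=\diag\{w_i\}$. The estimation error
$\upsilon_b=\upsilon-\one\one^\top\hat I$ vanishes on $\cZ$. By \eqref{eq:U}
and Young's inequality,
\begin{equation}\label{eq:U2}
\dot U\le-\mathcal D+\frac1{2\mu}\|W\upsilon_b\|^2,\qquad
\mathcal D=\frac\mu2\|\tilde y\|^2+\|\tilde\lambda\|_{\bL}^2 .
\end{equation}

We first bound $\dot{\hat I}$. Neither $g$ nor $\psi$ acts on $\hat I$, so
$\dot{\hat I}=-JS\tilde y-W\upsilon_b-SG^\top\tilde\pi$. Define
\[
X=(S\tilde y)^\top SG^\top\tilde\pi+\tfrac12\|\tilde\lambda\|_{\bL}^2
+\tilde\lambda^\top\bL\tilde\theta .
\]
By \eqref{eq:pi},
$\dot\lambda^\top\bL(\tilde\lambda+\tilde\theta)
=\dot\pi^\top G\tilde y-\|\dot\pi\|^2$. Therefore
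\begin{align}
\dot X&=-\|\dot{\hat I}\|^2-\dot{\hat I}^\top(JS\tilde y+W\upsilon_b)
-\|\dot\pi\|^2+\dot\pi^\top G(\Id+S^\top S)\tilde y
+\|\bL\tilde\lambda\|^2\notag\\
&\le-\tfrac12\|\dot{\hat I}\|^2+\|W\upsilon_b\|^2
+(\|J\|^2+\|G\|^2)\|\tilde y\|^2+\sigma_n\|\tilde\lambda\|_{\bL}^2\notag\\
&\le-\tfrac12\|\dot{\hat I}\|^2+\|W\upsilon_b\|^2+\Gamma\mathcal D.\label{eq:X}
\end{align}
Since $\mu\le\|J\|$, we have $\Gamma\ge\|G\|$, and so
\[
X\ge-\tfrac12\|G\|\big(\|\tilde y\|^2+\|\tilde\pi\|^2\big)
-\tfrac12\sigma_n\|\tilde\theta\|^2\ge-\Gamma U .
\]

Next we bound $\upsilon_b$ in terms of $\dot{\hat I}$. Take an orthonormal
eigenbasis of $\Lap$. Let $p$ and $f$ be the coordinates of $\upsilon_b$ and
$\dot{\hat I}$ along an eigenvector with eigenvalue $\sigma$. Then
\eqref{eq:est} gives
\[
\varepsilon\dot p+p=-n\varepsilon f\quad(\sigma=0),\qquad
\varepsilon^2\ddot p+(1+\sigma)\varepsilon\dot p+\sigma^2p=n\varepsilon f
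\quad(\sigma>0).
\]
These filters are stable, and their initial data are linear in $\tilde z(0)$.
For real $\omega$,
\[
|\sigma^2-\omega^2+\mathrm i(1+\sigma)\omega|^2
=\sigma^4+(1+2\sigma-\sigma^2)\omega^2+\omega^4 .
\]
This is at least $\sigma^4$ if $\sigma\le2$, and at least
$\frac34\sigma^4\ge1$ if $\sigma\ge2$. Put
$\Theta=nw_{\max}/\min\{1,\sigma_2^2\}$. Parseval's identity and causality give
\begin{equation}\label{eq:gain}
\|W\upsilon_b\|_{L^2[0,t]}\le\varepsilon\Theta\|\dot{\hat I}\|_{L^2[0,t]}
+M\|\tilde z(0)\| .
\end{equation}

By \eqref{eq:eps}, there is $\Gamma'>\Gamma$ with
$(2+\Gamma'/\mu)\varepsilon^2\Theta^2<1$. From \eqref{eq:U2} and \eqref{eq:X},
\[
\frac d{dt}(\Gamma'U+X)\le-(\Gamma'-\Gamma)\mathcal D
-\tfrac12\|\dot{\hat I}\|^2+\tfrac12(2+\Gamma'/\mu)\|W\upsilon_b\|^2 .
\]
By \eqref{eq:gain} and the choice of $\Gamma'$, the integral of the last two
terms over $[0,t]$ is at most $M\|\tilde z(0)\|^2$. Since
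$\Gamma'U+X\ge(\Gamma'-\Gamma)U$, we obtain \eqref{eq:L2}, and
Proposition~\ref{prop:rate} applies.
\end{proof}

Case (ii) contains \cite[Theorem~1]{Fu2022}. It also dispenses with the
initialization $\one^\top\nu(0)=0$ required there.

\section{Examples}\label{sec:examples}
Consider first the four-DGU microgrid simulated in \cite{Fu2022} with
$\varepsilon=0.01$. Its references $V_i^r$ coincide and
$1.0060\le r_i\le1.0527$. With $c=\min_iw_i$ we have
$(w_i-c)^2<c^2<cd_i$, which is \eqref{eq:cert} for $\beta=b$ and
$\kappa_i=1/4$. That closed loop is therefore exponentially convergent for
every $\varepsilon>0$ and every price slope $p_r>0$, even when \eqref{eq:DD}
fails.

The next two examples show that the constants in Theorems~\ref{thm:main}
and~\ref{thm:orig}(i) cannot be improved. The second also shows that, under
\eqref{eq:DD}, the original controller does have to be changed to remove the
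time-scale separation.

\begin{Theorem}(\textbf{Sharpness})\label{thm:sharp}
Let the communication graph be the unweighted electrical graph, as in
\cite{Fu2022}.
\begin{enumerate}
\item[(i)] For every $\bar\varrho>1$ there is a two-DGU microgrid with
$1<\varrho<\bar\varrho$ whose closed loop has unbounded solutions for every
admissible pair, every $\varepsilon>0$, and all $\eta,\chi$ with
$(1-\chi)\eta=0$.
\item[(ii)] For every $K>8$ and $\eta\ge0$ there is a microgrid satisfying
\eqref{eq:DD} and $w_{\max}\le K\bar w$ on which the original controller has
unbounded solutions for all sufficiently large $\varepsilon$.
\end{enumerate}
In both cases $l$, $I_L$, the bounds and the penalty slopes are arbitrary, and
the unbounded solutions can be chosen with $\one^\top\nu(0)=0$.
\end{Theorem}
\begin{proof}
\emph{Step 1: a test for divergence.} Suppose that $\cA$ has a real eigenvalue
$s>0$, with real left eigenvector $p$. By \eqref{eq:loop},
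$|p^\top\dot z-s\,p^\top z|\le M$, because $\partial g$ is bounded. So $z$ is
unbounded whenever $|p^\top z(0)|>M/s$. This is compatible with
$\one^\top\nu(0)=0$, since $\one^\top\nu$ corresponds to a left eigenvector for
the eigenvalue zero. It thus suffices to find $s>0$ with $\det(s\Id-\cA)<0$.

Let $\cA_1$ and $\cA_2$ be the diagonal blocks of $\cA$ for
$(x,y,\lambda,\theta,\gamma)$ and $(\upsilon,\nu)$. Both generate bounded
flows, by \eqref{eq:U} and \eqref{eq:E} without the coupling terms and by the
stability of the plant. So their characteristic polynomials are positive for
$s>0$. In the system with matrix $\cA_1$, let $\mathcal T(s)$ be the transfer
matrix from an input added to $\dot y$ to the output $y$. It does not depend on
$\varepsilon$. The transfer matrix of the estimator from $\hat I$ to $\upsilon$
is $nh(\varepsilon s)$, where
\[
h(s)=\big(s\Id+n\diag\{\kappa_i\}+\Lap+\Lap^2/s\big)^{-1}.
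\]
By a Schur complement, for $s>0$ the sign of $\det(s\Id-\cA)$ is that of
\begin{equation}\label{eq:det}
\det\big(\Id+nS\,\mathcal T(s)\diag\{\beta_i\}\,h(\varepsilon s)\big).
\end{equation}

As $s\to0$, $nh(s)$ tends to the static gain $\one\one^\top$. Moreover
$\mathcal T(s)\to P_\eta$, where $P_\eta$ is defined as in \eqref{eq:index}
with $H_i$ replaced by $H_i+(1-\chi)\eta\diag\{0,\cR_i\}$. To see this,
restrict $\cA_1$ to the invariant subspace $\sum_i\theta_i=0$, which contains
the inputs. The calculation in Proposition~\ref{prop:eq} shows that a steady
state with constant input $f$ has $y=P_\eta f$. If $f=0$, then $y=0$ and $x=0$.
Independence of the constraints gives $\lambda=0$ and $\gamma=0$, and then
$\theta=0$. So the restriction is invertible, which proves the limit.

\emph{Step 2: freedom in the data.} Any positive $w$ and any positive diagonal
$H$ with $d_i>w_i$ arise from a game: take $p_r=V_i^r=1$ and $r_i=w_i$. Suppose
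that the vectors of $\cK_0$ vanishing on some set of coordinates are the
multiples of one vector $\varphi\neq0$. If the entries of $H$ at those
coordinates are given a common value tending to infinity, block inversion gives
\begin{equation}\label{eq:rankone}
P\to\varphi\varphi^\top/\|\varphi\|_H^2 .
\end{equation}

\emph{Step 3: proof of (i).} Take $R_l=1$, $Z_{L,2}=1/3$, $w=(1,\tau)$ and
$d=(2,2\tau)$ with $0<\tau<1/4$. The vector $\varphi=\Phi\col\{0,1\}$ has
generated currents $(-1,4)$. Hence $e^\top\varphi=3$ and
$b^\top\varphi=-(1-4\tau)$. Through the other entries of $H$, we can give
$\|\varphi\|_H^2$ any value above $2+32\tau$. Let $\alpha_{V_1}\to\infty$. By
\eqref{eq:rankone}, both $\varrho$ and $-e^\top Pb$ tend to
$3(1-4\tau)/\|\varphi\|_H^2$, which can be any number in $(1,3/2)$. So we can
arrange $1<-e^\top Pb\le\varrho<\bar\varrho$. As $s\to0$, \eqref{eq:det} tends
to $1+e^\top P\beta=1+e^\top Pb<0$, and Step 1 applies.

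\emph{Step 4: proof of (ii).} We may assume that $K\le10$. Let $n=32k$ and
$0<\tau\le1/5$. The graph consists of two cliques joined by one line.
\begin{itemize}
\item The first clique has $3k$ \emph{heavy} nodes with $w_i=K$ and $5k$
\emph{light} nodes with $w_i=\tau$. The joining line ends at a heavy node.
\item The second clique has $24k$ nodes with $w_i=(32-3K-5\tau)/24$.
\end{itemize}
Then $\bar w=1$ and $w_{\max}=K$. Set $d_i=n(w_i+1)/2$, so that \eqref{eq:DD}
holds. Give all lines the resistance $5k$ and all loads the impedance $5/12$.
Let $\varphi$ be the image under $\Phi$ of the indicator vector of the light
nodes. By \eqref{eq:param}, $\delta=S\varphi$ equals $-1$ on heavy nodes, $3$
on light nodes and $0$ elsewhere. Its mean on the first clique is $3/2$, and
$\|\delta\|^2=48k$.

Let $\Pi$ be the orthogonal projection that averages over each clique. We claim
that, for fixed $s_0>0$,
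\[
\|h(s_0)-\Pi/(1+s_0)\|\to0\qquad(k\to\infty).
\]
We have $h(s_0)=h_0(\Lap)$ with
$h_0(\sigma)=(1+s_0+\sigma+\sigma^2/s_0)^{-1}$. Only the joining line
contributes to $\Lap\Pi$, so $\|\Lap\Pi\|=O(k^{-1/2})$. Since
$|h_0(\sigma)-h_0(0)|/\sigma$ is bounded on $(0,\infty)$, it follows that
$\|(h(s_0)-h_0(0)\Id)\Pi\|\to0$. Also $\Lap\succeq8k(\Id-\Pi)$ and
$\sigma h_0(\sigma)^2\le1$, so $\|(\Id-\Pi)h(s_0)\|^2\le1/(8k)$. This proves
the claim. Consequently
\[
\frac{\sum_id_i\delta_i^2+n\,\delta^\top Wh(s_0)\delta}{nk}\ \longrightarrow\
\frac{3K+48+45\tau}2-\frac{9K-45\tau}{2(1+s_0)} .
\]
At $\tau=s_0=0$ the right-hand side is $24-3K<0$. Fix $\tau$ and $s_0$ small,
and then $k$ large, so that the numerator on the left is negative. Choose the
entries of $H$ other than the $d_i$ so small that
\[
\|\varphi\|_H^2+n\,\delta^\top Wh(s_0)\delta<0 .
\]
Now increase the entries of $H$ for the voltages of all nodes that are not
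light, and for the currents of all lines between light nodes. This leaves
$\|\varphi\|_H$ unchanged, and \eqref{eq:rankone} applies. Hence
\[
\det\big(\Id+nSPS^\top Wh(s_0)\big)\ \longrightarrow\
1+n\,\delta^\top Wh(s_0)\delta/\|\varphi\|_H^2<0 .
\]
Fix $H$ so that this determinant is negative. Multiplying $H$ and $w$ by a
common factor preserves \eqref{eq:DD} and $w_{\max}/\bar w$. Its effect on
$P_\eta S^\top W$ is to divide $\eta$ by that factor. For a large factor, the
determinant is therefore still negative with $P_\eta$ in place of $P$. Finally,
take $s=s_0/\varepsilon$ in \eqref{eq:det}, where $\diag\{\beta_i\}=S^\top W$.
Since $\mathcal T(s_0/\varepsilon)\to P_\eta$, \eqref{eq:det} is negative for
all large $\varepsilon$, and Step 1 applies.
\end{proof}

Because $l$ and the bounds are free, the microgrids in (ii) can be made to
satisfy all assumptions of \cite{Fu2022}. On these same microgrids, replacing
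$1/n$ by the weights of Proposition~\ref{prop:DD}(i) gives exponential
convergence for every $\varepsilon>0$.

\section{Conclusion}\label{sec:conclusion}
When the trading game is strongly monotone on the Kirchhoff set, a choice of
constant coefficients makes the closed loop exponentially convergent at every
estimator speed. Under diagonal dominance, the original controller has this
property when $w_{\max}\le8(1-2/n)\bar w$, and it can lose it when the factor
$8$ is exceeded. The thresholds are sharp over the class of microgrids, not for
each individual one, and we do not claim that \eqref{eq:eps} is tight. The rate
depends on the data and on $\varepsilon$. As in \cite{Fu2022}, the controller
uses the load parameters, and the bounds are enforced only in the limit.
Constant power loads and bounds during transients are not covered.

\end{document}
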